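# A complexity trichotomy for Γ-robust two-stage project scheduling

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling; Budgeted uncertainty; Two-stage robust optimization; Computational complexity; Graph minors

**ABSTRACT**

In this paper, we determine how far the hardness of the two-stage project scheduling model of Koster, Segschneider and Ventsch extends to restricted precedence graphs. In this model, a baseline schedule is fixed, at most $\Gamma$ of the $n$ tasks are delayed, and deviations from the baseline are charged.

We classify both the second stage problem and the complete problem on every minor-closed class of underlying undirected graphs. They are strongly NP-hard if the class contains all planar graphs, and solvable in pseudo-polynomial time otherwise. They are NP-hard as soon as the class contains all stars. If it omits some star, they can be solved in time $n^{O(\log 2\Gamma)}$ times a polynomial in the input length. Hence, unless NP has quasi-polynomial algorithms, NP-hardness extends to exactly those minor-closed classes that contain all stars.

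## 1. Introduction

A project with known durations and unlimited resources is easily scheduled by the critical path method. The situation changes when finish times must be announced before the durations are known. Koster et al. (2024) model this as a two-stage robust problem with the budgeted uncertainty of Bertsimas and Sim (2003). The planner pays for a baseline schedule, an adversary delays at most $\Gamma$ tasks, and the schedule is repaired at a cost for earliness and lateness. They show that the second stage problem, which is to evaluate a given baseline, is strongly NP-hard. They solve the complete problem through a linear program with exponentially many constraints.

Project networks are often sparse, so it is natural to ask which graphs cause this difficulty. Even a single chain is not an obvious case. It contains the problem of finding the worst-case total weighted tardiness of a fixed job sequence, for which we know of neither a polynomial algorithm nor a hardness proof.

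Our first contribution consists of lower bounds. Both problems are NP-hard on a star, that is, for one task followed by mutually independent tasks. On stars, no compact linear program describes the second stage cost as a function of the baseline. Both problems are also NP-hard for precedence orders of width two, and strongly NP-hard on planar graphs.

Our second and main contribution shows where such lower bounds end. If a fixed star is excluded as a minor, both problems can be solved in quasi-polynomial time, for arbitrary nonnegative rational data and any orientation of the arcs. This includes chains. Together with a dynamic program for bounded treewidth, we obtain a trichotomy for all minor-closed classes. We do not decide whether the quasi-polynomial bound can be made polynomial.

Section 2 discusses related work. Section 3 defines the problems and states the classification. The lower bounds are proved in Section 4 and the algorithms are given in Section 5. Section 6 concludes.

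## 2. Literature review

The model of Koster et al. (2024) is a robust version of the stochastic model of Zhu et al. (2007). Their hardness result concerns the second stage problem and does not address particular graph classes. For deterministic scheduling, the influence of the precedence graph on complexity is surveyed by Prot and Bellenguez-Morineau (2015).

The closest algorithmic results concern chains. Agra et al. (2016) give dynamic programs for budgeted adversarial problems from lot-sizing and scheduling, which are pseudo-polynomial in general. Malheiros et al. (2024) give polynomial algorithms for unweighted due date violations. For the related appointment scheduling problem, Mittal et al. (2014) treat interval uncertainty, and Brugman et al. (2024) treat convex uncertainty sets by a cutting-set method. Our bound for chains allows earliness costs and depends on the numbers only through their encoding length.

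Several of our tools have precedents. The second stage problem on our stars is essentially a continuous knapsack problem with a cardinality constraint, which is NP-hard (de Farias and Nemhauser, 2003). Goldberg and Shabtay (2026) use $k$-Sum to study the dependence on $\Gamma$ in another scheduling problem. Handling a budget through a threshold goes back to Bertsimas and Sim (2003), although here the threshold may have exponentially many candidate values. We enumerate them by a doubling argument modeled on the bound of Gusfield (1980) for parametric shortest paths. The counting step in Lemma 4 is related to results on non-kissing lattice paths (McConville, 2017) and on arcs that cross at most once (Przytycki, 2015). We prove it directly.

## 3. The Γ-robust two-stage problem

Let $G=(V,A)$ be a directed acyclic graph on $n$ tasks, and let $H$ be its underlying undirected graph. A dummy source $v_0\notin V$ has a *source arc* to every task without a predecessor. We write $A_0$ for $A$ together with the source arcs. A dummy sink with a lateness cost counts as an ordinary task. Without such a cost, it has no effect and is omitted.

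Each task $v$ has a duration $t_v$, a possible delay $u_v$, a baseline cost $c_v$, a lateness cost $d_v^+$ and an earliness cost $d_v^-$. All are nonnegative rationals. The budget $\Gamma\in\{1,\dots,n\}$ is an integer, and $L$ denotes the input length. For a baseline $F\ge0$ and a scenario $\xi\in[0,1]^V$, the repair cost is

$$
\begin{aligned}
f(\xi,F)=\min_S\ &\sum_{v\in V} d_v^+(S_v-F_v)^+ + d_v^-(F_v-S_v)^+\\
\text{s.t. }&S_{v_0}=0,\qquad S_w\ge S_v+t_w+u_w\xi_w\quad\forall (v,w)\in A_0 .
\end{aligned}
$$

The *second stage problem* is to compute $Q(F)=\max\{f(\xi,F):\xi\in[0,1]^V,\ |\xi|\le\Gamma\}$, where $|\xi|=\sum_v\xi_v$. The *complete problem* is to compute $\min_{F\ge0}c^TF+Q(F)$.

We use the dual formulation of Koster et al. (2024). For a flow $x$ on $A_0$, let $\mathrm{in}_v(x)$ be the inflow of $v$, and let $z_v(x)$ be its inflow minus its outflow. Define

$$
X=\{x\ge0:\ -d_v^-\le z_v(x)\le d_v^+\ \ \forall v\in V\},
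$$

$$
\Phi_F(\xi,x)=\sum_{v\in V}(t_v+u_v\xi_v)\,\mathrm{in}_v(x)-\sum_{v\in V}F_vz_v(x).
$$

A *solution* is a pair $(\xi,x)$ with $\xi\in\{0,1\}^V$, $|\xi|\le\Gamma$ and $x\in X$. By LP duality and the convexity of $f$ in $\xi$,

$$
Q(F)=\max\{\Phi_F(\xi,x):(\xi,x)\text{ is a solution}\}. \tag{1}
$$

A path decomposition shows that the inflow and outflow of every task are at most $D=\sum_vd_v^+$, so $X$ is a polytope. If $d^+$ and $d^-$ are integral, so are the vertices of $X$, by total unimodularity.

**Theorem 1.** *Let $\mathcal G$ be a fixed minor-closed class of graphs. Consider the second stage problem and the complete problem on instances with $H\in\mathcal G$.*

*(a) If $\mathcal G$ omits some star $K_{1,r}$, both can be solved in time $n^{O(\log2\Gamma)}L^{O(1)}$.*

*(b) If $\mathcal G$ contains all stars but omits some planar graph, both are NP-hard. For integral $d^+$ and $d^-$, both can be solved in time polynomial in $L$ and $D$.*

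*(c) If $\mathcal G$ contains all planar graphs, both are strongly NP-hard.*

The constants in the exponents depend on $\mathcal G$. In case (a), neither problem is NP-hard unless every problem in NP can be solved in quasi-polynomial time.

## 4. Lower bounds

The following observation transfers hardness to the complete problem.

**Lemma 1.** *Let $(\xi^j,x^j)$ be solutions, and let $\mu_j\ge0$ satisfy $\sum_j\mu_j=1$ and $\sum_j\mu_jz(x^j)=c$. Then all baselines $F,F^0$ satisfy*

$$
c^TF+Q(F)\ge c^TF^0+\sum_j\mu_j\Phi_{F^0}(\xi^j,x^j).
$$

**Proof.** By (1), the left side is at least $c^TF+\sum_j\mu_j\Phi_F(\xi^j,x^j)$. This expression does not depend on $F$. ∎

### 4.1. Stars

**Theorem 2.** *Both problems are NP-hard when $H$ is a star, even if $t\equiv1$.*

**Proof.** We reduce from $k$-Sum.

INSTANCE: Nonnegative integers $a_1,\dots,a_q,B$ and an integer $k$ with $2\le k\le q$.

QUESTION: Is there a set $T$ with $|T|=k$ and $a(T):=\sum_{i\in T}a_i=B$?

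Call such a set *valid*. The problem is NP-complete even if $q=2k$ and $\sum_ia_i=2B$ (Garey and Johnson, 1979, Problem SP12). Adding a large number to every $a_i$, and $k$ times that number to $B$, we may assume $a_i\ge1$ and $(k-1)a_i\le B$ for all $i$.

Take a task $h$ with successors $1,\dots,q$. Set $t\equiv1$, $\Gamma=k$ and $\rho=2B(B+k)$, and use the following data.

| Task | $u$ | $d^+$ | $d^-$ | $c$ | $F^0$ |
|---|---|---|---|---|---|
| $h$ | $2$ | $B(\rho-1)$ | $B$ | $0$ | $3$ |
| $i$ | $1+1/a_i$ | $a_i$ | $0$ | $(1-1/\rho)a_i/2$ | $4$ |

Consider an integral solution. Let $x_0$ be its flow on $(v_0,h)$, let $x_i$ be its flow on $(h,i)$, and let $T$ be the set of delayed successors. Then $x_i\le a_i$ and $\sum_{i\ge1}x_i\le B+x_0$, and

$$
\Phi_{F^0}=\Big[\sum_{i\in T}x_i-2(1-\xi_h)x_0\Big]+\Big[\sum_{i\in T}\frac{x_i}{a_i}\Big].
$$

If $\xi_h=1$, then $|T|\le k-1$, so the value is at most $B+k-1$. If $\xi_h=0$, the first bracket is an integer that is at most $B-x_0$. The second bracket either equals $k$ or is at most $k-1/B$. The brackets equal $B$ and $k$ exactly when $T$ is valid, $x_i=a_i$ on $T$, and all other flows vanish.

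Thus every valid set gives one solution of value $B+k$, and every other integral solution has value at most $B+k-1/B$. This proves the claim for the second stage problem.

Now let $q=2k$ and $\sum_ia_i=2B$. If there is no valid set, the optimum of the complete problem is at most $c^TF^0+B+k-1/B$.

If $T$ is valid, so is its complement. Give each of the two corresponding solutions weight $(1-1/\rho)/2$. Give weight $1/\rho$ to the solution that delays only $h$ and has $x_0=d_h^+$ and no other flow. Its value is zero. The weighted average of the three vectors $z$ is $c$. By Lemma 1, the optimum is at least

$$
c^TF^0+(1-1/\rho)(B+k)=c^TF^0+B+k-\frac1{2B}.\qquad∎
$$

The same construction limits two natural improvements of the exact approach. The first would be to beat the enumeration of all $O(n^\Gamma)$ scenarios substantially. The second would be to make the linear program of Koster et al. (2024) compact.

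**Corollary 1.** *(i) Under the Exponential Time Hypothesis, the second stage problem on stars cannot be solved in time $n^{o(\Gamma)}L^{O(1)}$.*

*(ii) There are instances on stars with $n$ tasks, for arbitrarily large $n$, such that every polyhedron that projects onto $\{(F,\Omega):F\ge0,\ \Omega\ge Q(F)\}$ needs $2^{\Omega(\sqrt n)}$ inequalities.*

**Proof.** Under the hypothesis, $k$-Sum on $q$ numbers with $O(k\log q)$ bits cannot be solved in time $q^{o(k)}$ (Pătraşcu and Williams, 2010). Our reduction has $n=q+1$ and $\Gamma=k$, which gives (i).

For (ii), Avis and Tiwary (2015) give Subset Sum instances with $k$ numbers for which every extended formulation of the convex hull of the solutions has $2^{\Omega(\sqrt k)}$ inequalities. Append $k$ zeros to obtain a $k$-Sum instance whose valid sets project onto these solutions, and apply the reduction.

The subdifferential $\partial Q(F^0)$ is the convex hull of the vectors $-z(x)$ over all optimal integral solutions. By the proof above, it is affinely isomorphic to the convex hull of the incidence vectors of the valid sets. A polyhedron as in (ii) expresses $Q(F)$ as the value of a linear program with $F$ on the right-hand side. Since $F^0>0$, the set $\partial Q(F^0)$ is a linear image of its set of optimal dual solutions. That set is described by equations and one sign constraint per inequality of the polyhedron. The bound follows. ∎

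### 4.2. Width two

The reduction above uses a task of large degree and a positive earliness cost. Neither is needed if two tasks may run in parallel. For $d^-\equiv0$, an optimal repair finishes every task as early as possible.

**Theorem 3.** *Both problems are NP-hard for precedence orders of width two, even if $H$ has maximum degree four, $t\equiv1$ and $d^-\equiv0$.*

**Proof.** We reduce from Partition. Given positive integers $a_1,\dots,a_k$ with sum $2B$, the question is whether $a(T)=B$ for some set $T$.

Stage $i$ consists of two parallel tasks $\alpha_i,\beta_i$ and their common successor $s_i$. For $i<k$, task $s_i$ precedes $\alpha_{i+1}$ and $\beta_{i+1}$. Put $\Gamma=k$, $M=8B$ and

$$
u_{\alpha_i}=M,\qquad u_{\beta_i}=M+2a_i,\qquad d^+_{\alpha_i}=2c_{\alpha_i}=a_i,\qquad d^+_{s_k}=c_{s_k}=3B.
$$

All other delays and costs are zero. The baseline $F^0$ consists of the earliest finish times without delays, except that $F^0_{\alpha_i}$ is increased by $(i-1)M+a_i+2\sum_{j<i}a_j$. Let $Z=3B(kM+4B)+B^2$.

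Suppose that $\alpha_i$ is delayed for $i\in T$ and $\beta_i$ is delayed for $i\notin T$. Then $s_k$ is late by $kM+4B-2a(T)$. Task $\alpha_i$ is late by $M-a_i-2\sum_{j\in T,\,j<i}a_j>0$ if $i\in T$, and is not late otherwise. The repair cost is therefore

$$
3B\big(kM+4B-2a(T)\big)+Ma(T)-a(T)^2=Z-\big(a(T)-B\big)^2 .
$$

Every other binary scenario delays neither $\alpha_i$ nor $\beta_i$ for some $i$. Then $s_k$ is late by at most $(k-1)M+4B$, and each $\alpha_j$ by at most $M$. The cost is at most $3B((k-1)M+4B)+2BM<Z$. Hence $Q(F^0)=Z$ if a partition exists, and $Q(F^0)<Z$ otherwise.

If $a(T)=B$, consider the scenarios for $T$ and for its complement. In each, send $d_v^+$ units along a longest path from $v_0$ to every late task $v$. Both solutions have value $Z$, and their vectors $z$ average to $c$. By Lemma 1, the optimum of the complete problem is at least $c^TF^0+Z$. If no partition exists, $F^0$ costs less than this. ∎

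### 4.3. Planar graphs

**Theorem 4.** *Both problems are strongly NP-hard when $H$ is planar.*

**Proof.** Deciding whether a planar graph $(U,E)$ has a vertex cover of size at most $k$ is NP-complete (Garey and Johnson, 1979, Problem GT1). Take tasks $U\cup E$ and an arc $(v,e)$ whenever $v\in e$. Then $H$ is a subdivision of the given graph and is planar.

Set $\Gamma=k$, $t\equiv1$ and $d^-\equiv0$. On $U$, let $u=1$ and $c=d^+=0$. On $E$, let $u=0$ and $c=d^+=1$. Let $S_e(\xi)$ be the earliest finish time of $e$ in a binary scenario. It is $3$ if an end of $e$ is delayed, and $2$ otherwise. Since

$$
c^TF+f(\xi,F)=\sum_{e\in E}\max\{F_e,S_e(\xi)\},
$$

the baseline $F=0$ is optimal. Its cost $Q(0)$ equals $3|E|$ exactly when the vertex cover exists. ∎

## 5. Exact algorithms

It suffices to find an optimal solution of (1). Indeed, the complete problem minimizes $c^TF+\Omega$ subject to $F\ge0$ and $\Omega\ge\Phi_F(\xi,x)$, for all solutions in which $x$ is a vertex of $X$. These inequalities have polynomial encoding length, and (1) is their separation problem. The ellipsoid method solves such a program with polynomially many separation calls on inputs of polynomial length (Grötschel et al., 1988, Theorem 6.4.9).

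Our plan is to compute a short list of numbers that contains the flow values of an optimal solution, and then to run a dynamic program over this list.

### 5.1. A unique worst case

Fix $F$ and put $F_{v_0}=0$. By scaling times and costs separately, assume that $t,u,F,d^+,d^-$ are integral. Let $R=D+2$, and label all tasks and all arcs of $A_0$ with distinct positive integers $\nu(\cdot)$. Define

$$
b_{(v,w)}=F_v-F_w+t_w+R^{-\nu(v,w)},\qquad p_v(x)=u_v\,\mathrm{in}_v(x)+R^{-\nu(v)},
$$

$$
\Psi(\xi,x)=\sum_{a\in A_0}b_ax_a+\sum_{v\in V}\xi_vp_v(x).
$$

For an integral solution, $\Phi_F$ is an integer. The difference $\Psi-\Phi_F$ lies in $[0,1)$, and its digits in base $R$ are the entries of $x$ and $\xi$. Distinct integral solutions therefore have distinct values of $\Psi$. As $X$ is integral, $\Psi$ has a unique maximizer $(\xi^*,x^*)$ among all solutions. It also maximizes $\Phi_F$, and $x^*$ is a vertex of $X$.

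The numbers $p_v(x^*)$ are positive and distinct, and $\xi^*$ selects the $\Gamma$ largest. Hence there is a threshold $\lambda^*$ such that

$$
\xi^*_v=1\iff p_v(x^*)>\lambda^*. \tag{2}
$$

### 5.2. Dynamic program

A *partial balance* is the net inflow of $x^*$ into a task over some subset of its incident arcs in $A_0$.

**Lemma 2.** *Suppose that $H$ has bounded treewidth and that we are given a set $W$ of integers containing all partial balances. Then $(\xi^*,x^*)$ can be found in time polynomial in $L$ and the encoding length of $W$.*

**Proof.** Compute a nice tree decomposition of bounded width in which each edge is introduced once (Cygan et al., 2015, Chapter 7). For every task $v$ in the current bag, a state records $\xi_v$ and the net inflow assigned so far, which must lie in $W$. It also records the number of delayed tasks already forgotten, which must not exceed $\Gamma$. For each state, we store the best value collected so far.

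When an arc $a=(v,w)$ is introduced, we try every nonnegative flow $x_a\in W$ and collect $(b_a+u_w\xi_w)x_a$. When a task $v$ is forgotten, we first treat its source arc, if any, in the same way. We then check $-d_v^-\le z_v\le d_v^+$, add $\xi_v$ to the count and collect $\xi_vR^{-\nu(v)}$. At a join node, the bits $\xi_v$ must agree, and the net inflows, counts and values are added.

There are polynomially many states. Every complete run describes a solution, and one run describes $(\xi^*,x^*)$. ∎

The choice $W=\{-D,\dots,D\}$ gives a pseudo-polynomial algorithm. In the rest of this section, we construct a set $W$ of quasi-polynomial size when a star is excluded.

### 5.3. Threads

A *thread* $P$ is a path in $H$, traversed in a given direction, with edges $e_0,\dots,e_m$ and $m\ge1$ inner tasks $w_1,\dots,w_m$ of degree two in $H$. Task $w_i$ lies between $e_{i-1}$ and $e_i$. There are $O(n^2)$ threads.

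A task $v$ is *tight* if $z_v(x^*)\in\{-d_v^-,d_v^+\}$ and $x^*$ sends no flow to $v$ on a source arc. A thread is *tight* if its inner tasks are tight and all its arcs carry positive flow in $x^*$. The algorithm does not know which threads are tight.

We describe a flow on $P$ by $y\in\mathbb R^{m+1}$, where $y_k=x_{e_k}$ if $e_k$ points forward and $y_k=-x_{e_k}$ otherwise. Without flow on source arcs, the net inflow of $w_i$ is the *step* $y_{i-1}-y_i$. Each inner task receives an interval $I_i$, an index $\pi(i)$ and a sign $\varepsilon_i$.

| Arcs at $w_i$ | $I_i$ | Inflow of $w_i$ | $\pi(i)$ | $\varepsilon_i$ |
|---|---|---|---|---|
| both forward | $[-d^-_{w_i},d^+_{w_i}]$ | $y_{i-1}$ | $i-1$ | $+1$ |
| both backward | $[-d^-_{w_i},d^+_{w_i}]$ | $-y_i$ | $i$ | $-1$ |
| both entering | $\{d^+_{w_i}\}$ | $d^+_{w_i}$ | $i$ | $-1$ |
| both leaving | $\{-d^-_{w_i}\}$ | $0$ | $i$ | $-1$ |

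Call $y$ *admissible* if $y_k\ge0$ on forward arcs, $y_k\le0$ on backward arcs, and step $i$ lies in $I_i$ for all $i$. Using the inflow in the table, we write $p_{w_i}$ as an affine function $p_i(y_{\pi(i)})$. The map $\pi$ is nondecreasing, and

$$
p_i(s)>p_i(s')\ \Longrightarrow\ \varepsilon_i(s-s')>0. \tag{3}
$$

A *pattern* is a word $\xi\in\{0,1\}^m$, and $|\xi|$ is its *weight*. For admissible $y$, put

$$
\psi(\xi,y)=\sum_{k=0}^m b_{e_k}|y_k|+\sum_{i=1}^m\xi_i\,p_i(y_{\pi(i)}).
$$

Since the signs of the $y_k$ are prescribed, this is affine in $y$. Let $g_k(\xi)$ be the coefficient of $y_k$, and let $\sigma_i=\sum_{k<i}g_k(\xi)$.

An admissible $y$ is *extreme for $\xi$* if, for some $\tau$, step $i$ equals $\max I_i$ whenever $\sigma_i>\tau$ and equals $\min I_i$ otherwise. This leaves at most $m+1$ choices for the vector of steps. The extreme vectors therefore lie on at most $m+1$ lines $\{y^0+s\mathbf 1:s\in\mathbb R\}$, which we call the *lines of $\xi$*.

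**Lemma 3.** *Let $P$ be tight, and let $(\xi_P^*,y^*)$ be the restriction of $(\xi^*,x^*)$ to $P$. Then $y^*$ is admissible, and the following hold.*

*(i) If $(\xi,y)\ne(\xi_P^*,y^*)$, where $y$ is admissible, $|\xi|=|\xi_P^*|$, $y_0=y_0^*$ and $y_m=y_m^*$, then $\psi(\xi,y)<\psi(\xi_P^*,y^*)$.*

*(ii) The vector $y^*$ is extreme for $\xi_P^*$.*

**Proof.** Every step of $y^*$ equals $-d^-_{w_i}$ or $d^+_{w_i}$. It is positive if both arcs enter $w_i$ and negative if both leave. Thus $y^*$ is admissible.

Substituting $(\xi,y)$ into $(\xi^*,x^*)$ gives another solution, and $\Psi$ changes by the same amount as $\psi$. Uniqueness of the maximizer gives (i).

For (ii), let $I_i$ and $I_j$ have positive length, with step $i$ at its maximum and step $j$ at its minimum. Keeping $y_0$ fixed, decrease step $i$ and increase step $j$ by a small $\delta>0$. The new vector is admissible because no $y_k^*$ is zero, and $y_m$ is unchanged. The value changes by $\delta(\sigma_j-\sigma_i)$, so (i) gives $\sigma_j<\sigma_i$. As this holds for all such pairs, a suitable $\tau$ exists. ∎

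### 5.4. Few patterns for each threshold

Let $\mathcal C$ be a set of patterns of one thread. A *splice* arises from a member of $\mathcal C$ by replacing an interval of its entries with the corresponding entries of another member. There are at most $m^2|\mathcal C|^2$ splices.

A pattern $\xi\in\mathcal C$ is *$\lambda$-viable in $\mathcal C$* if some vector $y$ satisfies the following conditions.

- (V1) The vector $y$ is extreme for $\xi$.
- (V2) For all $i$, we have $\xi_i=1$ if and only if $p_i(y_{\pi(i)})>\lambda$.
- (V3) We have $\psi(\eta,\hat y)<\psi(\xi,y)$ for every splice $\eta\ne\xi$ with $|\eta|=|\xi|$ and every admissible $\hat y$ with $\hat y_0=y_0$ and $\hat y_m=y_m$.

By (2) and Lemma 3, the pattern $\xi_P^*$ of a tight thread is $\lambda^*$-viable in every set that contains it. The next lemma is the core of the algorithm.

**Lemma 4.** *For every $\mathcal C$ and every $\lambda$, at most $K=3n^4$ patterns are $\lambda$-viable in $\mathcal C$.*

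**Proof.** Consider binary words $\xi,\xi'$ of equal length at most $m$. A *contact* is a pair of positions $i<j$ such that the words differ at $i$ and at $j$, agree strictly between them, and satisfy

$$
\sum_{l\le i}\xi_l=\sum_{l\le i}\xi'_l,\qquad \varepsilon_i(\xi_i-\xi'_i)=-\varepsilon_j(\xi_j-\xi'_j).
$$

*Step 1: two $\lambda$-viable patterns have at most one contact.* Let $y,y'$ be their vectors, and put $\delta_k=y_k-y'_k$. If $\xi_i\ne\xi'_i$, then (V2) and (3) show that $\delta_{\pi(i)}$ is nonzero and has sign $\varepsilon_i(\xi_i-\xi'_i)$. For a contact $(i,j)$, there is consequently an index $k$ with

$$
\pi(i)\le k<\pi(j),\qquad \delta_k\delta_{k+1}\le0 .
$$

The two pairs $(\xi,y)$ and $(\xi',y')$ can be cut and rejoined at this index, for two reasons. First, the positions $l$ with $\pi(l)\le k$ form a prefix that contains $i$ but not $j$. Both patterns have the same weight on this prefix. Second,

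$$
y_k-y'_{k+1}=(y_k-y_{k+1})+\delta_{k+1}=(y'_k-y'_{k+1})+\delta_k .
$$

Since $\delta_k\delta_{k+1}\le0$, this number lies between the two original steps, and hence in $I_{k+1}$. By symmetry, so does $y'_k-y_{k+1}$.

Suppose there is a second contact $(i',j')$, where we may assume $j\le i'$. Its index $k'$ satisfies $k<\pi(j)\le k'<m$. Exchange the coordinates $k+1,\dots,k'$ between $y$ and $y'$. Also exchange the entries $l$ with $k<\pi(l)\le k'$ between $\xi$ and $\xi'$.

Both new vectors are admissible and keep their first and last coordinates. Both new patterns are splices and keep their weights. They differ from the old patterns because entry $j$ was exchanged. By (V3), both values strictly decrease. However, every term of $\psi$ has either stayed in place or moved to the other pair, so the sum of the two values is unchanged. This is a contradiction.

*Step 2: counting words with few contacts.* Let $N_s$ be the largest size of a set of words of equal length at most $m$ in which any two have at most $s$ contacts. In particular, $N_{-1}=1$. Take such a set for $s\ge0$.

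Call a prefix $\omega$ *branching* if both $\omega0$ and $\omega1$ are prefixes of members. The number of members is one more than the number of branching prefixes. Group these prefixes by length and weight, which gives at most $m^2$ groups.

Let $\omega\ne\omega'$ be in the same group, with length $l$, and let $i$ be the last position where they differ. They have the same weight up to $i$. Choose the bit $\beta$ with

$$
\varepsilon_{l+1}(2\beta-1)=-\varepsilon_i(\omega_i-\omega'_i).
$$

Members beginning with $\omega\beta$ and with $\omega'(1-\beta)$ have the contact $(i,l+1)$, in addition to all contacts of $\omega$ and $\omega'$. Thus $\omega$ and $\omega'$ have at most $s-1$ contacts, and every group has size at most $N_{s-1}$.

It follows that $N_s\le1+m^2N_{s-1}$. By Step 1, the number of $\lambda$-viable patterns is at most $N_1\le1+m^2+m^4\le K$. ∎

**Lemma 5.** *For $\xi\in\mathcal C$, the set $\Lambda(\xi)$ of all $\lambda$ for which $\xi$ is $\lambda$-viable in $\mathcal C$ is a union of at most $(m+1)(m^2|\mathcal C|^2+1)$ intervals. They can be computed in time polynomial in $L$ and $|\mathcal C|$.*

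**Proof.** Fix one of the lines $y=y^0+s\mathbf 1$ of $\xi$. The values of $s$ for which $y$ is admissible form an interval. Among them, those for which a given splice violates (V3) form the projection of a polyhedron in the variables $(s,\hat y)$. This projection is an interval, which we find by two linear programs.

Removing these intervals leaves at most $m^2|\mathcal C|^2+1$ intervals of values $s$. On each of them, (V2) is a system of strict and weak linear inequalities in $(s,\lambda)$. One Fourier–Motzkin step eliminates $s$ and gives an interval of values $\lambda$. ∎

### 5.5. Enumeration of thresholds

A *table* $\mathcal T$ assigns at most $K$ patterns to every thread. It is *$\ell$-correct* if $\xi_P^*\in\mathcal T(P)$ for every tight thread with $|\xi_P^*|\le2^\ell$. Algorithm 1 repeatedly doubles this weight. Concatenation enlarges the sets of patterns, and a guess of the threshold reduces them to size $K$ again.

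**Algorithm 1** Candidate balances of tight threads

**Input:** An instance of the second stage problem, prepared as in Section 5.1

**Output:** A set $\Delta$ of integers

1. Start with the single table that assigns to each thread all its patterns of weight at most one.
2. Repeat the following $\lceil\log_2\Gamma\rceil$ times, for every current table $\mathcal T$.
   - For each thread $P$, let $\mathcal C(P)$ consist of $\mathcal T(P)$ and all concatenations of a pattern in $\mathcal T(P_1)$ with a pattern in $\mathcal T(P_2)$. Here $P_1$ and $P_2$ have inner tasks $w_1,\dots,w_i$ and $w_{i+1},\dots,w_m$, for $1\le i<m$.
   - Compute $\Lambda(\xi)$ for all $P$ and all $\xi\in\mathcal C(P)$. The endpoints divide $\mathbb R$ into points and open intervals. Choose one $\lambda$ from each part.
   - Replace $\mathcal T$ by the tables $\mathcal T_\lambda$ for the chosen values, where $\mathcal T_\lambda(P)$ consists of the patterns that are $\lambda$-viable in $\mathcal C(P)$.
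3. Return the set $\Delta$ of the differences $y_0-y_m$ on all lines of all patterns in the final tables.

**Theorem 5.** *Algorithm 1 runs in time $n^{O(\log2\Gamma)}L^{O(1)}$. Its output has size $n^{O(\log2\Gamma)}$ and contains $\sum_{i=1}^mz_{w_i}(x^*)$ for every tight thread.*

**Proof.** By Lemma 4, every $\mathcal T_\lambda$ is a table. Hence $|\mathcal C(P)|\le nK^2$ in every round. By Lemma 5, each table is processed in polynomial time and replaced by $n^{O(1)}$ tables. Tables contain only binary words, so encoding lengths do not grow between rounds. This gives both bounds.

The initial table is $0$-correct. Suppose $\mathcal T$ is $\ell$-correct, and let $P$ be tight with $|\xi_P^*|\le2^{\ell+1}$. If the weight exceeds $2^\ell$, split the pattern after its $2^\ell$-th one. Both parts belong to tight threads and have weight at most $2^\ell$. In either case, $\xi_P^*\in\mathcal C(P)$, and this pattern is $\lambda^*$-viable.

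The value $\lambda$ chosen from the part containing $\lambda^*$ has the same viable patterns as $\lambda^*$ on all threads. Thus $\mathcal T_\lambda$ is $(\ell+1)$-correct.

By induction, one final table contains $\xi_P^*$ for every tight thread. By Lemma 3, $y^*$ lies on a line of this pattern, and $y_0^*-y_m^*=\sum_iz_{w_i}(x^*)$. ∎

### 5.6. Graphs that exclude a star

**Theorem 6.** *For fixed $r\ge3$, if $H$ has no $K_{1,r}$ minor, then $(\xi^*,x^*)$ can be found in time $n^{O(\log2\Gamma)}L^{O(1)}$.*

**Proof.** Every connected set of vertices has fewer than $r$ neighbors outside it, since contracting the set would otherwise give the excluded minor. In particular, all degrees are less than $r$.

A breadth-first search tree of a component has fewer than $r$ leaves other than its root. The component is therefore covered by fewer than $r$ induced paths. On such a path, every vertex of degree at least three has a neighbor outside the path, so there are fewer than $r^2$ of these vertices. Hence each component has fewer than $r^3$ vertices of degree at least three. Deleting them leaves paths and cycles, so $H$ has bounded treewidth.

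Next, consider the arcs of $A$ with positive flow in $x^*$. They form a forest in $H$. Otherwise, a small amount of flow could be pushed around a cycle in either direction, and $x^*$ would not be a vertex.

Each tree of this forest contains at most one task that is not tight. If there were two, flow could be pushed in either direction along the path between them. At each end, the change would be absorbed by a source arc with positive flow or by the slack in both bounds on $z_v$.

Let $a$ be an arc of the forest. Deleting it from its tree leaves a subtree $T$ consisting of tight tasks. It is the only arc with positive flow that has exactly one end in $T$, so

$$
x_a^*=\Big|\sum_{v\in T}z_v(x^*)\Big|.
$$

Remove from $T$ the vertices of degree at least three in $H$. At most $r^4$ paths remain. Each one with at least three vertices is a tight thread, so its inner tasks together contribute an element of $\Delta$. Each removed vertex and each end of a path contributes $d_v^+$ or $-d_v^-$.

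Let $\Delta'$ consist of zero, the elements of $\Delta$, all $d_v^+$ and $d_v^-$, and the negatives of these numbers. We have shown that the flow on every arc of $A$ is a sum of at most $4r^4$ elements of $\Delta'$.

If a source arc $(v_0,v)$ carries positive flow, then $z_v(x^*)$ is at one of its bounds. Otherwise this flow alone could be changed in either direction. The flow equals $z_v(x^*)$ plus the outflow of $v$, so it is a sum of at most $4r^5$ elements of $\Delta'$.

Every partial balance is therefore a sum of at most $8r^5$ elements of $\Delta'$. Let $W$ be the set of all such sums. By Theorem 5, $|W|=n^{O(\log2\Gamma)}$, and Lemma 2 applies. ∎

**Proof of Theorem 1.** Part (a) follows from Theorem 6, where we may increase $r$ to three. In part (b), hardness is Theorem 2. Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986), so Lemma 2 with $W=\{-D,\dots,D\}$ gives the algorithm. In both parts, the ellipsoid method extends the bound to the complete problem. Part (c) is Theorem 4. ∎

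## 6. Conclusion

In this paper, we have classified Γ-robust two-stage project scheduling on all minor-closed classes of underlying graphs. The NP-hardness shown by Koster et al. (2024) extends to the complete problem and to every such class containing all stars. It extends to no other minor-closed class unless NP has quasi-polynomial algorithms.

The results also bear on the resource-constrained version they propose, in which resource conflicts are resolved by adding arcs in the first stage. If all tasks share one machine, the resulting order is a chain, and the second stage problem is solvable in quasi-polynomial time. With $d^-\equiv0$ and $F$ as due dates, this covers the worst-case total weighted tardiness of a fixed sequence. With two machines, the second stage problem is NP-hard by Theorem 3.

It remains open whether case (a) of Theorem 1 admits a polynomial algorithm, even for a single chain.
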